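\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\qn}[1]{\|#1\|_{\mathrm{Q}}}

\title{Near-Optimal Quantum Cost Estimation\\ for Clustering with Extra Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms approximate $k$-median and $k$-means on $n$ points with $\tilde O(\sqrt{nk})$ queries, and $\Omega(\sqrt{nk})$ queries are needed even to estimate the optimal cost $\opt_k$. We ask how much of this lower bound remains when the estimate may use $s$ extra centers, that is, when it may lie anywhere between $\opt_{k+s}$ and $O(1)\cdot\opt_k$. We show that the query complexity is $\tilde\Theta(\sqrt{nk/(s+1)})$ for all $0\le s\le k$, in every dimension. In particular, with one percent more centers the dependence on $k$ disappears, and $\tilde O(\sqrt n)$ queries and $\tilde O(d\sqrt n)$ time give estimates for all $k$ at once. The saving is specific to constant-factor estimation. Finding the centers, or estimating the $k$-means cost within a factor close to $1$, still takes $\Omega(\sqrt{nk})$ queries with $\Omega(k)$ extra centers.
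\end{abstract}

\section{Introduction}

Center-based clustering is a standard way to summarize data. In $(k,z)$-clustering the input is a list of points $x_1,\dots,x_n\in\R^d$, and one seeks a set $C$ of at most $k$ centers that minimizes
\begin{equation}\label{eq:cost}
\cost(C):=\sum_{i=1}^n \dist^z(x_i,C).
\end{equation}
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. We write $\opt_k$ for the minimum. The number $k$ is rarely known in advance, and it is often chosen by inspecting the curve $k\mapsto\opt_k$.

Xue, Chen, Li and Jiang~\cite{XCLJ} gave a quantum algorithm that builds a coreset with $\tilde O(\sqrt{nk})$ queries, for fixed dimension and accuracy.\footnote{Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, and $z\ge1$ is a constant.} They proved $\Omega(\sqrt{nk})$ lower bounds for three kinds of output: a coreset, a set of centers, and the number $\opt_k$. Thus the cost appears to be as hard to learn as the clustering, and the whole curve needs $\Omega(n)$ queries.

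Their lower bound for the cost, however, comes from counting the distinct input points exactly, and it relies on a difference of a single center. Someone who is choosing between a thousand clusters and two thousand does not need such precision. This leads to our question: \emph{how many queries does it take to estimate the clustering cost when the number of centers is allowed a slack of $s$?}

\paragraph{Bicriteria estimates}
Extra centers are a familiar relaxation for finding solutions, and the algorithm of~\cite{XCLJ} begins by finding such a bicriteria solution. We apply the same relaxation to the value. An \emph{$(\alpha,s)$-estimate of $\opt_k$} is a number $E$ with
\[
\opt_{k+s}\le E\le \alpha\cdot\opt_k .
\]
The cost of any $\alpha$-approximate solution with $k+s$ centers is such a number, but an algorithm need not know a solution in order to produce one.

\paragraph{Contributions}
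We determine the tradeoff between extra centers and queries, up to logarithmic factors.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
For a constant $\alpha$ depending only on $z$, all $0\le s\le k$ and every dimension, the quantum query complexity of computing an $(\alpha,s)$-estimate of $\opt_k$ is
\[
\tilde\Theta\Bigl(\sqrt{nk/(s+1)}\Bigr).
\]
Moreover, $\tilde O(\sqrt{n/\eta})$ queries give $(\alpha,\lfloor\eta k\rfloor)$-estimates for all $k$ simultaneously.
\end{theorem}

For constant $\eta$ this improves on the coreset approach by a factor of $\sqrt k$, and the entire curve costs about as much as one Grover search. In this regime we also obtain running time $\tilde O(d\sqrt n)$, with no QRAM beyond the input oracle.

Two further lower bounds show that the saving needs both of our other relaxations. If the centers must be output, then even $k$ extra centers do not help. If the $k$-means cost must be estimated within a factor close to $1$, then a small constant fraction of extra centers does not help. Xue et al.\ suggested, on the basis of the accuracy dependence of their bounds, that their three tasks might differ intrinsically. With extra centers, estimating the cost and finding the centers provably differ by a factor polynomial in $k$. Table~\ref{tab:main} lists the bounds.

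\begin{table}[ht]
\centering
\caption{Quantum query bounds. The first row omits the dependence on $d$ and $\varepsilon$.}\label{tab:main}
\begin{tabular}{llll}
\toprule
Reference & Output & Extra centers & Queries\\
\midrule
\cite{XCLJ} & $(1+\varepsilon)$-approximate cost or centers & $0$ & $\tilde\Theta(\sqrt{nk})$\\
Theorems~\ref{thm:main}, \ref{thm:lower} & $O(1)$-approximate cost & $s\le k$ & $\tilde\Theta(\sqrt{nk/(s+1)})$\\
Theorems~\ref{thm:main}, \ref{thm:lower} & $O(1)$-approximate cost, all $k$ & $\eta k$ & $\tilde\Theta(\sqrt{n/\eta})$\\
Theorem~\ref{thm:limits} & $O(1)$-approximate centers & $k$ & $\Omega(\sqrt{nk})$\\
Theorem~\ref{thm:limits} & $(1+10^{-5})$-approximate $k$-means cost & $10^{-5}k$ & $\Omega(\sqrt{nk})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques}
We replace the bound on the number of centers by a price $f$ per center. The sum $V(f)$ of the Mettu--Plaxton radii~\cite{MP} approximates the resulting facility location optimum. We show that it loses a constant factor only on the connection cost, and nothing on the price. Consequently, estimates of $V(f)$ with relative error $O(\eta)$, at $O(\log n)$ prices, determine the whole curve with slack $\eta k$. Variable-time amplitude estimation supplies these estimates with $\tilde O(\sqrt n/\eta^2)$ queries.

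The main work is to reduce $1/\eta^2$ to $1/\sqrt\eta$. The approximate summation algorithm of~\cite{XCLJ} has this dependence, but it assumes that one query reveals one summand, whereas each radius depends on all $n$ points. We proceed in two steps.

First, we prove a summation theorem for quantities described by a set of \emph{features} of the input (Theorem~\ref{thm:sum}). We build a product state that records every feature weakly, with a strength $\lambda$. When there are about $k$ features, creating or erasing this state costs $\sqrt{nk\lambda}$ in the adversary norm of~\cite{LMRSS}. While the state is present, rotating its phase by $\theta$ times the desired sum costs $\theta\sqrt{nk/\lambda}$. Taking $\lambda=\theta=1/s$ gives $\sqrt{nk/s}$.

Second, the theorem needs changes in the features to be traceable to individual input positions, and a radius is a threshold of a long sum. We therefore give each point independent exponential clocks, so that one point with an early clock can destroy a feature. This has the effect of randomizing the price $f$. A majority vote over $O(\log(1/\eta))$ copies of the clocks concentrates the price enough to keep the approximation factor constant.

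For the lower bound, we run a hypothetical estimator in superposition on all subsets of about $k/s$ independent instances of image size testing. A Fourier transform then solves all the instances, and a direct sum theorem applies.

\paragraph{Related work}
The closest work is~\cite{XCLJ}. Other quantum clustering algorithms speed up Lloyd's iteration~\cite{KLLP,CDLT} or $D^2$-sampling~\cite{SJ}. They output centers, and their running times grow with $k$ and with norm or aspect-ratio parameters. Classically, sketches that retain only the clustering cost were studied in~\cite{CW}.

Deciding between $\opt_k=0$ and $\opt_{k+s}>0$ is a gap version of counting distinct elements. For that special case, the upper bound $\tilde O(\sqrt{nk/(s+1)})$ follows from the image size tester of Ambainis, Belovs, Regev and de Wolf~\cite{ABRW}, which is based on gapped group testing. Bao, Gao and Yao~\cite{BGY} recently gave an optimal tester for a more general union size problem. These testers compare elements only for equality and do not estimate a positive cost. Lower bounds for the special case were known for $s=0$~\cite{Mon,XCLJ} and for $s=\Theta(k)=\Theta(n)$~\cite{BKT,KMSS}. Ours covers the whole range, starting from~\cite{BKT} and using a Fourier argument in the style of~\cite{CDNT}.

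That the sum of the radii approximates facility location within a constant is due to B\u{a}doiu, Czumaj, Indyk and Sohler~\cite{BCIS}; see~\cite{CGJKV} for general $z$. Approximations that are exact on the price, and the rounding we use with them, are due to Jain and Vazirani~\cite{JV}. Czumaj, Jiang, Jin, Lou and Wang~\cite{CJJLW} recently designed a fractional Mettu--Plaxton algorithm with this property for parallel clustering. We need the property for the plain sum of the radii, and we include a proof. Exponentially shifted distances are a standard tool in graph decomposition~\cite{MPX}.

\paragraph{Open questions}
\begin{itemize}
\item Our query-optimal algorithm comes from the adversary bound, and we do not bound its gate count. Can the running time $\tilde O(d\sqrt n/\eta^2)$ be improved to $\tilde O(d\sqrt{n/\eta})$?
\item Our approximation factor is large, and our hardness factor is barely above $1$. At which factor does the complexity drop from $\sqrt{nk}$ to $\sqrt n$? Is every factor above $1$ attainable with $\tilde O(\sqrt n)$ queries in fixed dimension?
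\end{itemize}

\section{Preliminaries}

\subsection{Notations}
A data set is a list $x=(x_1,\dots,x_n)\in\Sigma^n$, where $\Sigma\subset\R^d$ is the finite set of points representable in the input format. Points may repeat. As in~\cite{XCLJ}, distinct data points are at distance between $1$ and a known bound $\Delta=\poly(n)$. Centers are arbitrary points of $\R^d$. We put $\delta_{ij}:=\dist^z(x_i,x_j)$, $[n]:=\{1,\dots,n\}$ and $t_+:=\max(t,0)$, and $I(\cdot)$ denotes an indicator.

\subsection{Quantum Query Model}
The input is accessed through the oracle $\ket{j}\ket{b}\mapsto\ket{j}\ket{b\oplus x_j}$. We write $Q(g)$ for the bounded-error query complexity of a possibly partial function $g$. Running time counts queries and gates, with coordinates given to polylogarithmically many bits.

Let $\mathcal D\subseteq\Sigma^n$, and let $A$ be a complex matrix indexed by $\mathcal D$ with zero diagonal. Its filtered $\gamma_2$ norm~\cite{LMRSS}, which we denote by $\qn{A}$, is the minimum of
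\[
\Bigl(\max_x\sum_j\|u_{xj}\|^2\Bigr)^{1/2}\Bigl(\max_y\sum_j\|u'_{yj}\|^2\Bigr)^{1/2}
\quad\text{subject to}\quad
A_{xy}=\sum_{j:\,x_j\ne y_j}\langle u_{xj},u'_{yj}\rangle\ \ \text{for all }x,y .
\]
It is a norm. It is unchanged by transposition and by multiplying rows or columns by phases.

\subsection{Quantum Subroutines}

\begin{lemma}[State generation; Theorem 4.1 of~\cite{LMRSS}]\label{lem:conv}
Let $(\ket{\sigma_x})_{x\in\mathcal D}$ be unit vectors with Gram matrix $G$, and let $J$ be the all-ones matrix. With $O(1+\qn{J-G})$ queries to $x\in\mathcal D$, one can prepare a state within trace distance $0.1$ of $\ket{\sigma_x}$.
\end{lemma}

\begin{lemma}[Amplitude estimation~\cite{BHMT}]\label{lem:ae}
With $N$ queries to a list of numbers in $[0,1]$ with mean $a$, one can estimate $a$ within $O(\sqrt a/N+1/N^2)$ with probability at least $3/4$.
\end{lemma}

\begin{lemma}[Variable-time amplitude estimation~\cite{CGJ}]\label{lem:vt}
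Consider a quantum algorithm that runs in stages and may halt after each stage. Suppose its running time is at most $T_{\max}$ and has root mean square $T_2$, and it accepts with probability $p\ge p_0$, where $p_0$ is known. Then $p$ can be estimated within relative error $\gamma$, with probability at least $3/4$, in time $\gamma^{-1}(T_{\max}+T_2/\sqrt p)\cdot\poly\log(T_{\max}/(\gamma p_0))$.
\end{lemma}

\section{Cost Estimation}

Our main algorithmic result is the following.

\begin{theorem}\label{thm:main}
For every $z\ge1$ there is a constant $\alpha_z$ with the following property. Given $\eta\in(0,1]$, a quantum algorithm outputs $O(\log n)$ numbers that, with probability at least $2/3$, determine an $(\alpha_z,\lfloor\eta k\rfloor)$-estimate of $\opt_k$ for every $k\ge1$. The algorithm can be implemented with either
\begin{itemize}
\item $\tilde O(\sqrt{n/\eta})$ queries, or
\item $\tilde O(d\sqrt n/\eta^2)$ time.
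\end{itemize}
In particular, for $0\le s\le k$, an $(\alpha_z,s)$-estimate of $\opt_k$ takes $\tilde O(\sqrt{nk/(s+1)})$ queries.
\end{theorem}

\begin{remark}
The proof uses only the triangle inequality, so the query bound holds in every metric space known to the algorithm. It gives $\alpha_z=2^{O(z^2)}$, independent of $\eta$, $k$ and $d$.
\end{remark}

Section~\ref{sec:radii} defines the quantity that we estimate, and Section~\ref{sec:alg} gives the algorithm.

\subsection{The Sum of Radii}\label{sec:radii}
For $i\in[n]$ and $t\ge0$, let
\[
g_i(t):=\sum_{j=1}^n(t-\delta_{ij})_+ .
\]
This function is convex and strictly increasing, and $t\le g_i(t)\le nt$. Its inverse $r_i(f):=g_i^{-1}(f)$ is the $z$-th power of the Mettu--Plaxton radius at price $f$. It is concave, and $f/n\le r_i(f)\le f$. Hence
\[
V(f):=\sum_{i=1}^n r_i(f)
\]
is concave and increasing, with $V(0)=0$.

\begin{lemma}\label{lem:lmp}
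There is a constant $c_z$ such that for all $f>0$,
\[
\min_{j\in[n]}\bigl(fj+\opt_j/c_z\bigr)\le V(f)\le\min_{j\ge1}\bigl(fj+2^z\opt_j\bigr).
\]
\end{lemma}

The term $fj$ has coefficient $1$ on both sides, which allows us to subtract it.

\begin{lemma}\label{lem:price}
Let $c'_z:=2\cdot3^zc_z$. If $\opt_k>0$, then some $f^*\in[6^{-z}/(c_zn),\,n\Delta^z]$ satisfies
\[
V(f^*)\ge f^*\bigl(k+\tfrac12\bigr)+\opt_k/c'_z .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:radii}.

\subsection{Estimation Algorithm}\label{sec:alg}
We allow the price to be multiplied by a random factor. Fix $\gamma:=\eta/8$. Call a positive random variable $M$ \emph{admissible} if its mean $\bar m$ lies in $[1/2,1]$ and $\E[M\cdot I(M>2)]\le\gamma\bar m$. The constant $1$ is admissible. Define
\[
F(f):=\E\,V(fM).
\]

\begin{lemma}\label{lem:estimate}
Let $\eta\ge1/n$ and $f>0$. A number $\tilde F(f)\in[(1-\gamma)F(f),F(f)]$ can be computed with probability at least $2/3$
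\begin{enumerate}
\item[(a)] with $\tilde O(\sqrt{n/\gamma})$ queries, for an admissible $M$ that depends only on $\gamma$;
\item[(b)] in time $\tilde O(d\sqrt n/\gamma^2)$, for $M=1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:estimate}. Part (a) uses the summation theorem of Section~\ref{sec:sum}.

\begin{algorithm}[ht]
\caption{Cost Estimation}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $n$, $z$, $\eta$, an oracle for $x$
\FOR{each power of two $f\in[6^{-z}/(4c_zn),\,n\Delta^z]$}
\STATE compute $\tilde F(f)$ as the median of $O(\log n)$ runs of Lemma~\ref{lem:estimate}
\ENDFOR
\STATE \textbf{output:} the numbers $\tilde F(f)$, which define $E_k:=16c'_z\max_f\bigl(\tilde F(f)-\bar mfk\bigr)_+$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta<1/n$, both bounds allow us to read the input and compute $V$ directly. Otherwise Lemma~\ref{lem:estimate} gives the complexity of Algorithm~\ref{alg:main}, since there are $O(\log n)$ prices. With probability at least $2/3$ all the numbers $\tilde F(f)$ are accurate, and we assume this.

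By Lemma~\ref{lem:lmp} and linearity of expectation, $F(f)\le\bar mfk+2^z\opt_k$. Hence $E_k\le\alpha_z\opt_k$ with $\alpha_z:=2^{z+4}c'_z$.

Next let $k':=k+\lfloor\eta k\rfloor$, and assume $\opt_{k'}>0$, as otherwise $E_k\ge\opt_{k'}$ is trivial. Since $\lfloor t\rfloor+1/2\ge t/2$ for $t\ge0$, we have $k'+1/2\ge(1+\eta/2)k$. Take $f^*$ from Lemma~\ref{lem:price} for $k'$, and a power of two $f\in(f^*/4,f^*/2]$. When $M\le2$, concavity gives $V(fM)\ge(fM/f^*)V(f^*)$. Therefore
\[
\tilde F(f)\ge(1-\gamma)^2\,\bar m\,\frac f{f^*}\,V(f^*)
\ge(1-\gamma)^2\,\bar m\Bigl((1+\eta/2)fk+\frac{\opt_{k'}}{4c'_z}\Bigr).
\]
Here $(1-\gamma)^2(1+\eta/2)\ge(1-\eta/4)(1+\eta/2)\ge1$ and $(1-\gamma)^2\bar m\ge1/4$. Thus $E_k\ge\opt_{k'}$.

For the last claim, take $\eta=\max(s,1/2)/k$.
\end{proof}

\section{Approximate Summation over Feature Sets}\label{sec:sum}

Line 3 of Algorithm~\ref{alg:main} estimates a sum whose terms depend on the entire input. We treat such sums in a general setting.

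Let $\mathcal D\subseteq\Sigma^n$, and let $(U,\mu)$ be a measure space, whose elements we call features. Each $x\in\mathcal D$ has a feature set $X(x)\subseteq U$ of finite measure. Put
\[
H_{xy}:=\mu\bigl(X(x)\triangle X(y)\bigr).
\]

\begin{definition}[Chargeable matrix]\label{def:charge}
A real matrix $P$ indexed by $\mathcal D$ is \emph{$W$-chargeable} if there are measurable functions $b_x(j,\cdot)\colon U\to\R$ such that for all $x,y\in\mathcal D$,
\[
P_{xy}=\sum_{j:\,x_j\ne y_j}\ \int_{X(x)\triangle X(y)}b_x(j,v)\,d\mu(v)
\qquad\text{and}\qquad
\sum_{j=1}^n\int_U b_x(j,v)^2\,d\mu(v)\le W .
\]
\end{definition}

In words, $x$ places charges on pairs consisting of a position and a feature, without knowing $y$. A charge is collected when $x$ and $y$ disagree on both the position and the feature.

\begin{theorem}[Quantum Summation over Feature Sets]\label{thm:sum}
Let $\Phi\colon\mathcal D\to\R$. Suppose that $P$ and $P'$ are $W$-chargeable and that for all $x,y\in\mathcal D$,
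\[
H_{xy}=P_{xy}+P_{yx},\qquad \Phi(x)-\Phi(y)=P'_{xy}-P'_{yx}.
\]
Then for every $\xi>0$, a quantum algorithm estimates $\Phi(x)$ within additive error $\xi$, with probability at least $3/4$, using $O(1+\sqrt{nW/\xi})$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:sum}.

\begin{remark}
For a simple example, let $X(x)$ be the set of values occurring in $x$, let $\Phi(x)=|X(x)|$, and charge each value to its first occurrence. Then $P_{xy}=P'_{xy}=|X(x)\setminus X(y)|$. On lists with $O(k)$ distinct values, the theorem counts these values within $\pm s$ using $O(\sqrt{nk/s})$ queries, which agrees with~\cite{ABRW,BGY}. In our application, positions can also destroy features, and the charges have both signs.
\end{remark}

\section{Lower Bound}

The query bound of Theorem~\ref{thm:main} is optimal up to logarithmic factors, whatever the approximation factor. In this section $C_0$ is a sufficiently large absolute constant, and algorithms must succeed with probability $2/3$.

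\begin{theorem}[Lower Bound for Cost Estimation]\label{thm:lower}
Let $2\le k\le n/C_0$, $0\le s\le k$, $z\ge1$ and $\alpha\ge1$. Computing an $(\alpha,s)$-estimate of $\opt_k$ requires $\tilde\Omega(\sqrt{nk/(s+1)})$ queries, even for $d=1$.
\end{theorem}

Taking $k=\lceil2/\eta\rceil$ shows that $\tilde O(\sqrt{n/\eta})$ is also optimal for the whole curve, for $\eta\ge3C_0/n$. For two stronger tasks, extra centers give no such saving.

\begin{theorem}[Lower Bounds for Centers and for Accurate Estimates]\label{thm:limits}
Let $C_0\le k\le n/C_0$. Each of the following outputs requires $\Omega(\sqrt{nk})$ queries:
\begin{enumerate}
\item[(a)] a set of $2k$ centers of cost at most $\alpha\opt_k$, for any $\alpha\ge1$ and $z\ge1$, with $d=1$;
\item[(b)] a $(1+10^{-5},\lfloor10^{-5}k\rfloor)$-estimate of $\opt_k$, for $z=2$ and $d=O(\log k)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

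\appendix

\section{Proof Details for the Sum of Radii}\label{app:radii}

\begin{proof}[Proof of Lemma~\ref{lem:lmp}]
Write $r_i=r_i(f)$, $\rho_i=r_i^{1/z}$ and $\dist(i,j)=\dist(x_i,x_j)$.

\emph{Upper bound.} Let $S$ be a nonempty cluster with center $c$. For $i\in S$ we have $f=g_i(r_i)\ge\sum_{l\in S}(r_i-\delta_{il})$. Averaging over $i\in S$ gives
\[
\sum_{i\in S}r_i\le f+\frac1{|S|}\sum_{i,l\in S}\delta_{il}\le f+2^z\sum_{i\in S}\dist^z(x_i,c).
\]
Now sum over the clusters of an optimal solution with at most $j$ centers.

\emph{Lower bound.} Put $\kappa=4^{-z}$, $A=8z/\kappa$ and $c_z=(2A)^z$. Note that $c_z\ge64^z\ge4\cdot3^z/\kappa$. Scan the indices in order of nondecreasing $\rho_i$, and select $i$ unless an already selected $u$ has $\dist(i,u)\le A\rho_i$. Then:
\begin{enumerate}
\item[(i)] every $i$ has a selected $u$ with $\rho_u\le\rho_i$ and $\dist(i,u)\le A\rho_i$;
\item[(ii)] distinct selected $u,u'$ satisfy $\dist(u,u')>A\max(\rho_u,\rho_{u'})$.
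\end{enumerate}
By (ii), the sets $N_u:=\{j:\dist(j,u)\le2\rho_u\}$ for selected $u$ are disjoint. We claim that
\begin{equation}\label{eq:flat}
r_j\ge(1-\kappa/4)\,r_u\qquad\text{for all }j\in N_u .
\end{equation}
Indeed, if $\rho_j<\rho_u$, then (i) gives a selected $u'\ne u$ within distance $A\rho_j$ of $j$. By (ii), $A\rho_u<2\rho_u+A\rho_j$. Hence $r_j\ge(1-2/A)^zr_u\ge(1-2z/A)r_u$, which is~\eqref{eq:flat}.

For selected $u$, let $u^*$ minimize $r_j$ among the $j$ with $\dist(j,u)\le\rho_u$. Then $r_{u^*}\le r_u$. Also, $N_u$ contains every $j$ with $\delta_{ju^*}\le r_u$, and every $j\in N_u$ satisfies
\begin{equation}\label{eq:far}
\delta_{ju^*}/c_z\le3^zr_u/c_z\le\kappa r_u/4 .
\end{equation}
We construct numbers $\pi_j$ for $j\in N_u$ with
\begin{equation}\label{eq:pay}
\sum_{j\in N_u}\pi_j\ge f\qquad\text{and}\qquad r_j-\pi_j\ge\delta_{ju^*}/c_z .
\end{equation}
By~\eqref{eq:flat} and~\eqref{eq:far}, the second condition holds whenever $\pi_j\le(1-\kappa/2)r_u$.

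\emph{Case 1: $\dist(u,u^*)\le\rho_u/2$.} Let $\pi_j=(r_{u^*}-\delta_{ju^*})_+$. These numbers sum to $f$. If $\dist(j,u^*)>\rho_u/2$, then $\pi_j\le(1-2^{-z})r_u\le(1-\kappa/2)r_u$. Otherwise $\dist(j,u)\le\rho_u$, so $r_j\ge r_{u^*}$. Moreover $\delta_{ju^*}\le r_u/2\le r_{u^*}$ by~\eqref{eq:flat}, and so $r_j-\pi_j\ge\delta_{ju^*}$.

\emph{Case 2: $\dist(u,u^*)>\rho_u/2$.} Every point is farther than $\rho_u/4$ from $u$ or from $u^*$. Hence
\[
2f\le g_u(r_u)+g_{u^*}(r_u)\le|N_u|\,(2-\kappa)\,r_u ,
\]
and $\pi_j=(1-\kappa/2)r_u$ satisfies~\eqref{eq:pay}.

Let $C$ consist of the points $x_{u^*}$. By (i), an index $i$ outside all the sets $N_u$ has $\dist^z(x_i,C)\le(A+1)^zr_i\le c_zr_i$. Together with~\eqref{eq:pay}, this gives $V(f)\ge f|C|+\cost(C)/c_z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $\phi$ be the lower convex envelope on $[1,n]$ of the points $(j,\opt_j)$. It is nonnegative and linear between consecutive integers, and $\phi(n)=0$. Since $\opt_k>0$, we have $k<n$.

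We first show $\opt_k\le3^z\phi(k)$, by the rounding of~\cite{JV}. Write $\phi(k)=a\opt_{j_1}+b\opt_{j_2}$ with $j_1\le k\le j_2$, where $a,b\ge0$, $a+b=1$ and $aj_1+bj_2=k$. If $j_1=j_2$, take $a=1$. If $a\ge1/2$, then $\opt_k\le\opt_{j_1}\le2\phi(k)$.

Otherwise, let $C_1$ and $C_2$ be optimal solutions with exactly $j_1$ and $j_2$ centers. Open $j_1$ centers of $C_2$, including the one nearest to each center of $C_1$. Open also $k-j_1$ of the other centers of $C_2$, chosen uniformly at random. Each center of $C_2$ is open with probability at least $b$. A point at distances $d_1$ from $C_1$ and $d_2$ from $C_2$ always has an open center within $2d_1+d_2$. Since $a\le b$, its expected cost is at most
\[
bd_2^z+a(2d_1+d_2)^z\le bd_2^z+3^{z-1}a(2d_1^z+d_2^z)\le3^z(ad_1^z+bd_2^z).
\]
Summing over the points gives $\opt_k\le3^z\phi(k)$.

Now let $\sigma=\phi(k)-\phi(k+1)$ and $f^*=\sigma/c_z$. By convexity, every $j\in[n]$ satisfies
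\[
\opt_j+\sigma j\ge\phi(k+\tfrac12)+\sigma(k+\tfrac12)\ge\tfrac12\phi(k)+\sigma(k+\tfrac12).
\]
Dividing by $c_z$ and applying Lemma~\ref{lem:lmp} gives the claimed inequality.

It remains to locate $f^*$. Convexity gives $\phi(k)/n\le\sigma\le\phi(k)\le n\Delta^z$. Since $\opt_k>0$, two distinct points share a center in an optimal solution. Hence $\opt_k\ge2^{-z}$ and $\phi(k)\ge6^{-z}$.
\end{proof}

\section{Proof Details for the Estimation Algorithm}\label{app:estimate}

We prove Lemma~\ref{lem:estimate}. Dividing all $\delta_{ij}$ by $f$, we may assume $f=1$. Write $r_i=r_i(1)\in[1/n,1]$ and $V=V(1)\in[1,n]$.

\subsection{Query Complexity}

\paragraph{The random price}
Let $L$ be odd, and let $M$ be the median of $L$ independent exponential variables of mean $1$. Then $\bar m=\sum_{j=(L+1)/2}^L1/j\in[1/2,1]$. A union bound gives $\Pr[M>t]\le2^Le^{-tL/2}$, so $\E[M\cdot I(M>2)]\le4(2/e)^L$. Thus $M$ is admissible for some $L=O(\log(1/\gamma))=O(\log n)$.

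Let $\Phi(x)$ be the value of $F(1)$ on the data set $x$. By concavity, $\Phi(x)\le V(\bar m)\le V$. Also $V(M)\ge\min(M,1)V$ and $\Pr[M\ge\ln2]=1/2$. Hence
\begin{equation}\label{eq:compare}
V/3\le\Phi(x)\le V .
\end{equation}

\paragraph{Clocks}
Let $T=(T_{\ell j})_{\ell\in[L],\,j\in[n]}$ be independent exponential variables of mean $1$. An \emph{item} is a triple $e=(T,i,t)$ with $i\in[n]$ and $t>0$. Let $\nu$ be the product of the law of $T$, counting measure and Lebesgue measure. The algorithm never samples $T$; we use it only to define the features.

For a data set $x$, an item $e=(T,i,t)$ and a copy $\ell\in[L]$, define the set of \emph{blockers}
\[
B_{x,\ell}:=\{j:T_{\ell j}+\delta_{ij}\le t\}.
\]
Let $S_x:=\{\ell:B_{x,\ell}=\emptyset\}$ and $w_x:=|S_x|$. All of these depend on $e$. For fixed $i$ and $t$, each copy lies in $S_x$ independently with probability $e^{-g_i(t)}$. Therefore
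\[
\Pr[w_x>L/2]=\Pr[M>g_i(t)]=\Pr[r_i(M)>t].
\]
With $h(w):=I(w>L/2)$, integration over $t$ and summation over $i$ give
\begin{equation}\label{eq:phi}
\Phi(x)=\int h(w_x)\,d\nu .
\end{equation}

\begin{lemma}\label{lem:mass}
For every data set $x$ and every $\ell\in[L]$,
\[
\int I(\ell\in S_x)\,d\nu\le2V
\qquad\text{and}\qquad
\int_{B_{x,\ell}\ne\emptyset}\frac{I(T_{\ell i}>t)}{|B_{x,\ell}|}\,d\nu\le(2+8\ln n)V .
\]
\end{lemma}

\begin{proof}
Fix $i$. By convexity, $g_i(t)\ge t/r_i$ for $t\ge r_i$. Hence $\int_0^\infty e^{-g_i(t)}dt\le2r_i$, which proves the first bound.

For the second, let $\chi(t)$ be the expectation over $T$ of the integrand, taken to be $0$ when $B_{x,\ell}=\emptyset$. Clearly $\chi(t)\le e^{-t}$. The variable $Z=|B_{x,\ell}|$ is a sum of independent indicators, with mean $m(t)=\sum_j(1-e^{-(t-\delta_{ij})_+})$. This mean is nondecreasing in $t$, and it is at least $g_i(t)/2$ for $t\le1$. For $t\ge r_i$ we obtain
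\[
\chi(t)\le\E\frac2{1+Z}=2\int_0^1\E[u^Z]\,du\le2\int_0^1e^{-(1-u)m(t)}du\le\frac2{m(t)}\le\frac{4r_i}{\min(t,1)} .
\]
Use this bound on $[r_i,1+\ln n]$, and use $\chi(t)\le e^{-t}$ elsewhere. Since $r_i\ge1/n$, we get $\int_0^\infty\chi(t)\,dt\le r_i+8r_i\ln n+r_i$. Now sum over $i$.
\end{proof}

\paragraph{Features}
A feature is a tuple $(e,p,w,\ell)$ with $e$ an item, $p\in\Sigma$ and $w,\ell\in[L]$. The measure $\mu$ is $\nu$ times counting measure. Let
\[
X(x):=\bigl\{(e,x_i,w_x,\ell):\ e=(T,i,t),\ \ell\in S_x\bigr\}.
\]
This set has finite measure by Lemma~\ref{lem:mass}. Fix $K>0$, and let $\mathcal D$ consist of the data sets with $\Phi(x)\le K$.

\begin{lemma}\label{lem:charges}
Let $a(w)$ and $\beta(w,w')$, for $0\le w,w'\le L$, be real numbers of absolute value at most $2L$. Then the matrix
\[
P^{a,\beta}_{xy}:=\int\Bigl(I(x_i\ne y_i)\,a(w_x)\,w_x+I(x_i=y_i)\,\beta(w_x,w_y)\,|S_y\setminus S_x|\Bigr)d\nu
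\]
is $O(L^4K\log n)$-chargeable.
\end{lemma}

\begin{proof}
For $e=(T,i,t)$, set
\[
b_x\bigl(j,(e,p,w,\ell)\bigr):=
\begin{cases}
a(w_x)&\text{if }p=x_i,\ \ell\in S_x,\ w=w_x\text{ and }j=i,\\
\beta(w_x,w)/|B_{x,\ell}|&\text{if }p=x_i,\ j\in B_{x,\ell}\text{ and }T_{\ell i}>t,\\
0&\text{otherwise.}
\end{cases}
\]
The first two cases are disjoint. We compute the charge collected from a fixed item $e$.

Charges of the first kind lie on the $w_x$ features of $e$ in $X(x)$, at position $i$. If $x_i=y_i$, none is collected. If $x_i\ne y_i$, these features are not in $X(y)$ because of their label $p$, so all are collected.

Charges of the second kind lie on features outside $X(x)$. A feature $(e,x_i,w,\ell)$ with $\ell\notin S_x$ belongs to $X(y)$ exactly when $y_i=x_i$, $w=w_y$ and $\ell\in S_y$. In that case $T_{\ell i}>t$ holds automatically, because $i\notin B_{y,\ell}$. Moreover, every $j\in B_{x,\ell}$ has $x_j\ne y_j$, since otherwise $j\in B_{y,\ell}$. Hence, when $x_i=y_i$, each $\ell\in S_y\setminus S_x$ contributes exactly $\beta(w_x,w_y)$. The total over all items is $P^{a,\beta}_{xy}$.

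Finally, by Lemma~\ref{lem:mass} the squared charges total at most
\[
4L^2\bigl(L\cdot2V+L^2(2+8\ln n)V\bigr),
\]
and $V\le3K$ by~\eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}(a)]
We verify the two identities required by Theorem~\ref{thm:sum}, item by item. Both use
\begin{equation}\label{eq:diff}
|S_y\setminus S_x|-|S_x\setminus S_y|=w_y-w_x .
\end{equation}

For $P$, take $a=1$, $\beta(w,w)=1$, and $\beta(w,w')=(w+w')/(w'-w)$ for $w\ne w'$. An item contributes $|S_x\triangle S_y|$ features to $X(x)\triangle X(y)$ if $x_i=y_i$ and $w_x=w_y$. In all other cases it contributes $w_x+w_y$. By~\eqref{eq:diff}, the integrand of $P_{xy}+P_{yx}$ takes the same values. So $H_{xy}=P_{xy}+P_{yx}$.

For $P'$, take $a(0)=0$, $a(w)=h(w)/w$ for $w\ge1$, $\beta(w,w)=0$, and $\beta(w,w')=(h(w)-h(w'))/(w'-w)$ for $w\ne w'$. This $\beta$ is symmetric. By~\eqref{eq:diff}, the integrand of $P'_{xy}-P'_{yx}$ is $h(w_x)-h(w_y)$ in every case. By~\eqref{eq:phi}, $\Phi(x)-\Phi(y)=P'_{xy}-P'_{yx}$.

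Thus, under the promise $\Phi(x)\le K$, we can estimate $\Phi(x)$ within $\xi\le K$ using $\tilde O(\sqrt{nK/\xi})$ queries. We reduce the failure probability of each such call to $1/\poly(n)$ by taking medians.

To remove the promise, start with $K=n$, which is valid by~\eqref{eq:compare}. Estimate $\Phi(x)$ within $K/8$. If the result is at most $3K/8$, then $\Phi(x)\le K/2$, so we halve $K$ and repeat. Otherwise $\Phi(x)\ge K/4$, and we stop. There are $O(\log n)$ rounds, since $\Phi(x)\ge1/3$. Finally, estimate $\Phi(x)$ within $\xi=\gamma K/8\le\gamma\Phi(x)/2$ and subtract $\xi$. The result lies in $[(1-\gamma)\Phi(x),\Phi(x)]$, and the number of queries is $\tilde O(\sqrt{n/\gamma})$.
\end{proof}

\subsection{Time Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}(b)]
Let $\gamma'$ be a small constant multiple of $\gamma$. For $t\ge1/n$, the number $g_i(t)/(nt)$ is the mean of the $n$ numbers $(1-\delta_{ij}/t)_+\in[0,1]$. By Lemma~\ref{lem:ae}, time $\tilde O(d\sqrt{nt}/\gamma)$ suffices to estimate $g_i(t)$ within $\gamma'(\sqrt{g_i(t)}+1)/10$, with failure probability $n^{-10}$. By convexity, $g_i(t)\ge1+\gamma'$ for $t\ge(1+\gamma')r_i$, and $g_i(t)\le1-\gamma'$ for $t\le(1-\gamma')r_i$. Comparing the estimate with $1$ therefore compares $t$ with $r_i$ correctly, unless $t\in(1\pm\gamma')r_i$.

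Consider the following procedure. Pick $i$ uniformly at random. Starting from $t=1/n$, double $t$ until the test reports $t>r_i$, and reject if $t$ exceeds $4$. Bisect the last interval $O(\log(1/\gamma))$ times to obtain $\tilde r_i$. Accept with probability $\min(1,\tilde r_i)$.

Unless a test fails, $\tilde r_i=(1\pm O(\gamma'))r_i$ and the running time is $\tilde O(d\sqrt{nr_i}/\gamma)$. Hence
\[
p=(1\pm O(\gamma'))\frac Vn\ge\frac1{2n},\qquad
T_{\max}=\tilde O\Bigl(\frac{d\sqrt n}\gamma\Bigr),\qquad
T_2^2=\tilde O\Bigl(\frac{d^2V}{\gamma^2}\Bigr).
\]
Lemma~\ref{lem:vt} estimates $np$ within relative error $\gamma'$ in time $\tilde O(d\sqrt n/\gamma^2)$. Multiplying the estimate by $1-\gamma/2$ puts it in $[(1-\gamma)V,V]$.
\end{proof}

\section{Proof of Quantum Summation over Feature Sets}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The finitely many sets $X(x)$ cut their union into finitely many atoms. Replace each $b_x(j,\cdot)$ by its average on each atom of positive measure, and discard the rest of $U$. This preserves the identity in Definition~\ref{def:charge}, and by Jensen's inequality it preserves the bound $W$. So we may assume that $U$ is finite and that $\mu(v)>0$ for all $v$.

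For $\lambda\ge0$ and $\theta\in\R$, define the matrix
\[
G(\lambda,\theta)_{xy}:=\exp\bigl(-\lambda H_{xy}+\ii\theta(\Phi(y)-\Phi(x))\bigr).
\]
Note that $G(0,0)=J$. We will show that $\qn{J-G(0,\theta)}=O(\sqrt{nW\theta})$ for $\theta>0$.

\emph{A product state.} Fix $\lambda>0$. For each $v\in U$, choose unit vectors $a_{v,0},a_{v,1}\in\R^2$ with inner product $q_v=e^{-\lambda\mu(v)}$. For $c\in\{0,1\}$, let $a^\perp_{v,c}$ be the unit vector orthogonal to $a_{v,c}$ whose inner product with $a_{v,1-c}$ is $\sqrt{1-q_v^2}$. Let
\[
\psi_x:=\bigotimes_{v\in U}a_{v,\,I(v\in X(x))},
\]
and let $\psi_x^v$ be $\psi_x$ with its $v$-th factor replaced by the corresponding $a^\perp$. For fixed $x$, the vectors $\psi_x^v$ are orthonormal. Multiplying the inner products of the factors gives
\[
\langle\psi_x^v,\psi_y\rangle=I\bigl(v\in X(x)\triangle X(y)\bigr)\,\sqrt{e^{2\lambda\mu(v)}-1}\;e^{-\lambda H_{xy}} .
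\]
With the charges $b_x$ of $P$, put
\[
u_{xj}:=\sum_{v\in U}\frac{\mu(v)\,b_x(j,v)}{\sqrt{e^{2\lambda\mu(v)}-1}}\,\psi_x^v,
\qquad u'_{yj}:=\psi_y .
\]
Then $\sum_{j:\,x_j\ne y_j}\langle u_{xj},u'_{yj}\rangle=P_{xy}e^{-\lambda H_{xy}}$. Since $e^t-1\ge t$, we have $\sum_j\|u_{xj}\|^2\le W/(2\lambda)$. Also $\sum_j\|u'_{yj}\|^2=n$. Phases on rows and columns do not change the norm, so the entrywise product satisfies
\[
\qn{P\circ G(\lambda,\theta)}\le\sqrt{nW/(2\lambda)}\qquad\text{for all }\theta .
\]
The same bound holds for $P'$. It holds for $P^\top$ and $P'^\top$ as well, since $G(\lambda,\theta)^\top=G(\lambda,-\theta)$.

\emph{A path of Gram matrices.} By the hypotheses,
\[
\partial_\lambda G=-(P+P^\top)\circ G,\qquad \partial_\theta G=-\ii\,(P'-P'^\top)\circ G .
\]
So both derivatives have norm at most $\sqrt{2nW/\lambda}$. For $\theta>0$, integrate along the path
\[
(0,0)\to(\theta,0)\to(\theta,\theta)\to(0,\theta).
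\]
Its three segments create the product state, rotate the phase, and erase the state. By the triangle inequality,
\begin{equation}\label{eq:path}
\qn{J-G(0,\theta)}\le2\int_0^\theta\sqrt{2nW/\lambda}\;d\lambda+\theta\sqrt{2nW/\theta}=5\sqrt{2nW\theta}.
\end{equation}

\emph{Reading the phase.} Let $K=5\max(\xi,\max_x|\Phi(x)|)$ and $N=\lceil20K/\xi\rceil$, and define
\[
\ket{\sigma_x}:=\frac1{\sqrt N}\sum_{t=0}^{N-1}e^{2\pi\ii t\Phi(x)/K}\ket t .
\]
The Gram matrix of these states is the average of the matrices $G(0,2\pi t/K)$, and $2\pi t/K\le40\pi/\xi$. By~\eqref{eq:path} and Lemma~\ref{lem:conv}, we can prepare $\ket{\sigma_x}$ within trace distance $0.1$ using $O(1+\sqrt{nW/\xi})$ queries. By the standard analysis of phase estimation~\cite{BHMT}, measuring $\ket{\sigma_x}$ in the Fourier basis gives $\Phi(x)/K$ modulo $1$ within $20/N\le\xi/K$, with probability at least $0.95$. Our choice of $K$ rules out wrap-around. The overall success probability is at least $0.85$.
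\end{proof}

\section{Proofs of Quantum Lower Bounds}\label{app:lower}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Direct sum; Corollary 5.3 of~\cite{LMRSS}]\label{lem:ds}
Evaluating a partial function $g$ on $m$ independent inputs requires $\Omega(m\,Q(g))$ queries.
\end{lemma}

For a partial function $g$ and an integer $b\ge1$, let $g^{[b]}$ be the problem in which each input symbol of $g$ is hidden at an unknown place in its own block of $b$ positions. The other positions of the block are blank.

\begin{lemma}[Composition with search~\cite{BHKKLS}, with Theorem 1.1 of~\cite{LMRSS}]\label{lem:hide}
For every partial function $g$ over a finite alphabet, $Q(g^{[b]})=\Omega(\sqrt b\,Q(g))$.
\end{lemma}

\begin{lemma}[Image size testing~\cite{BKT}]\label{lem:ist}
There is a constant $c_0$ such that the following holds for powers of two $R\ge4$. Let $\mathrm{IST}_R$ be the problem of deciding whether a list of $c_0R$ elements of $[R]$ has $R$ distinct values or at most $R/4$. Then $Q(\mathrm{IST}_R)\ge\sqrt R/\poly\log R$.
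\end{lemma}

\begin{lemma}[\cite{BOT}]\label{lem:bot}
There is a constant $\zeta>0$ such that for all large $N$, some matrix $A\in\mathbb F_2^{8N\times N}$ has $3$ ones in each row and $24$ ones in each column, and every set of at most $\zeta N$ of its rows is linearly independent.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
An $(\alpha,s)$-estimate is zero if there are at most $k$ distinct points, and it is positive if there are more than $k+s$. Suppose that $q$ queries suffice to distinguish these cases. Let $R$ be the least power of two that is at least $1000(s+1)$.

First suppose $k\le R$, so that the claimed bound is $\tilde\Omega(\sqrt n)$. Let $R'$ be the power of two in $[2k,4k)$, and let $b=\lfloor n/(2c_0R')\rfloor$. View an input of $\mathrm{IST}_{R'}^{[b]}$ as a list of integers, with $0$ at blank and unused positions. The number of distinct points is either $R'+1>k+s$ or at most $k$. Lemmas~\ref{lem:hide} and~\ref{lem:ist} give $q=\tilde\Omega(\sqrt n)$.

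Now suppose $k>R$. Let $m=\lfloor(k-1)/R\rfloor=\Omega(k/R)$ and $b=\lfloor n/(2c_0k)\rfloor$. Take $m$ inputs of $\mathrm{IST}_R^{[b]}$, which together occupy at most $n/2$ positions. Let $n_a$ be the number of distinct values in the $a$-th input. We solve all $m$ instances with $\tilde O(q)$ queries.

For $u\in\{0,1\}^m$ and $0\le p\le2k$, form a data set on the line as follows. A value $v$ in input $a$ becomes the point $(a-1)R+v$ if $u_a=1$, and the point $0$ if $u_a=0$. Blanks become $0$. The remaining positions hold $-1,\dots,-p$ and copies of $0$, of which there is at least one. A query to this data set costs $O(1)$ queries to the inputs. The number of distinct points is
\[
N_u+p+1,\qquad\text{where } N_u:=\sum_{a=1}^m u_an_a\le k-1 .
\]
The estimate is zero for $p=0$ and positive for $p=2k$. Binary search, with majority votes, finds a $p$ with the answer ``zero'' at $p$ and ``positive'' at $p+1$. Then $k-1-p\le N_u\le k-1-p+s$. So $\tilde O(q)$ queries give a number $\tilde N_u$ within $s$ of $N_u$, with failure probability at most $10^{-6}$.

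Run this procedure coherently, multiply by the phase $e^{\pi\ii\tilde N_u/R}$, and uncompute. For each $u$, the result is within Euclidean distance $\pi s/R+2\cdot10^{-3}<0.01$ of $e^{\pi\ii N_u/R}\ket u\ket0$. The errors for different $u$ are orthogonal. Starting from the uniform superposition over $u$, we therefore come within $0.01$ of the state
\[
\bigotimes_{a=1}^m\frac{\ket0+e^{\pi\ii n_a/R}\ket1}{\sqrt2}.
\]
When this state is measured in the Hadamard basis, bit $a$ equals $1$ with probability $\sin^2(\pi n_a/(2R))$. This is $1$ if $n_a=R$, and it is less than $0.15$ if $n_a\le R/4$. Coordinatewise majority over $O(\log n)$ repetitions thus solves all the instances. By Lemmas~\ref{lem:ds}, \ref{lem:hide} and~\ref{lem:ist},
\[
q=\tilde\Omega\bigl(m\sqrt b\sqrt R\bigr)=\tilde\Omega\bigl(\sqrt{nk/R}\bigr)=\tilde\Omega\bigl(\sqrt{nk/(s+1)}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

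\subsubsection{Finding Centers}

\begin{proof}[Proof of part (a)]
Take $k-1$ blocks of $\lfloor n/k\rfloor$ positions, with one marked position in each block. Let $x_j=j$ if $j$ is marked, and $x_j=0$ otherwise. Then $\opt_k=0$, so the output must contain every marked position. A further $2k$ queries identify these positions. By Lemma~\ref{lem:ds} and the lower bound for unstructured search, the total number of queries is $\Omega(k\sqrt{n/k})$. For $k\le n/C_0$, the additional $2k$ queries are at most half of this bound.
\end{proof}

\subsubsection{Accurate Estimates}

We combine the linear systems of~\cite{BOT}, which were used for a quantum lower bound in~\cite{AMSS}, with the reduction from vertex cover to $k$-means of~\cite{ACKS}.

\begin{proof}[Proof of part (b)]
Let $N=\lfloor(k-1)/170\rfloor$, and take $A$ from Lemma~\ref{lem:bot}. Call $y\in\mathbb F_2^{8N}$ \emph{solvable} if $Au=y$ for some $u$, and \emph{far} if every $u$ violates at least $2N$ of the equations. By Hoeffding's inequality, a uniform $y$ is far except with probability $2^Ne^{-N}$. For uniform $u$, the bits of $Au$ are $\lfloor\zeta N\rfloor$-wise independent and uniform. The acceptance probability of a $q$-query algorithm is a polynomial of degree at most $2q$ in $y$~\cite{BBCMW}. Hence distinguishing solvable from far requires $\Omega(N)$ queries.

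\emph{From equations to a graph.} For each variable, take two adjacent vertices, one for each value. For each equation, take a $4$-clique on its satisfying assignments, and join each assignment to the three variable vertices that it contradicts. The graph has $34N$ vertices and $145N$ edges. If we name the clique vertices by the values of the first two variables, then each entry of the edge list depends on at most one bit of $y$.

If $y$ is solvable, there is an independent set of size $9N$. Suppose $y$ is far, and consider an independent set that gives no value to exactly $p$ variables. Its size is at most $9N-p$. Any equation that contributes a vertex and avoids these $p$ variables is satisfied by the chosen values. So the size is also at most $(N-p)+6N+24p$. One of these two bounds is at most $9N-N/12$.

Replace each edge by a path with three edges. This increases the vertex cover number by exactly $145N$. The new graph is triangle-free and has $m=435N$ edges. With $k_0:=170N$, its vertex cover number $\tau$ is at most $k_0$ if $y$ is solvable, and at least $k_0+N/12$ if $y$ is far.

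\emph{From the graph to points.} Represent each edge by the sum of the standard basis vectors of its endpoints. Adjacent edges are then at squared distance $2$, and disjoint edges at squared distance $4$. The $1$-means cost of a set $S$ is the sum of its pairwise squared distances divided by $|S|$. This equals $|S|-1+\xi_S$, where $\xi_S$ is the average number of edges of $S$ that are disjoint from a given edge of $S$.

We claim that $S$ has a vertex cover of size at most $1+3\xi_S$. If $\xi_S=0$, then $S$ is a star, because there are no triangles. Otherwise, fix two disjoint edges in $S$. At most two edges meet both. So $S$ contains at least $\max(1,|S|-3)\ge|S|/4$ disjoint pairs, and $\xi_S\ge1/2$. Some edge is disjoint from at most $\xi_S$ others, which gives a cover of size at most $2+\xi_S\le1+3\xi_S$.

It follows that every clustering into at most $k'$ parts costs at least $m-k'+(\tau-k')/3$. If $y$ is far and $k'\le k_0+N/100$, this is at least $265N+N/100$. If $y$ is solvable, the edges can be partitioned into exactly $k_0$ stars, at cost $m-k_0=265N$.

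\emph{Hiding the points.} Hide each of the $m$ points in a block of $b=\lfloor n/(2m)\rfloor$ positions. Choose $k-k_0\in[1,170]$ fixed points at distance $\Theta(n)$, and at least $n$, from each other and from all possible edge points. Use one of them as the blank, and fill the unused positions so that all of them occur. In any solution of cost at most $m$, each fixed point has a center of its own. Since $s:=\lfloor10^{-5}k\rfloor\le N/100$, we obtain
\[
\opt_k\le265N\ \text{ if $y$ is solvable},\qquad
\opt_{k+s}\ge265.01N\ \text{ if $y$ is far}.
\]
The ratio of these bounds exceeds $1+3\cdot10^{-5}$. Only $O(k)$ points can occur over all choices of $y$. A fixed Johnson--Lindenstrauss map to dimension $O(\log k)$ preserves their squared distances, and hence the cost of every partition, within a factor $1\pm10^{-6}$. A $(1+10^{-5},s)$-estimate therefore still distinguishes the two cases. By Lemma~\ref{lem:hide}, it requires $\Omega(N\sqrt b)=\Omega(\sqrt{nk})$ queries.
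\end{proof}

\end{document}
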